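# Solving Multistage Stochastic Programs with Network Recourse in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stochastic linear programs with a fixed number of stages whose subproblems are network flow problems, apart from at most $k$ side variables per node of the scenario tree and at most $k$ coupled rows per network. For polynomially bounded data, we give a deterministic algorithm that reaches any inverse-polynomial tolerance in the objective and the equations in $O((m+Nk^{\kappa})^{1+\delta})$ arithmetic operations, for every fixed $\delta>0$. Here $N$ is the number of networks, $m$ is their total size, and $\kappa$ depends only on the number of stages, though exponentially. When the average network has size at least $k^\kappa$, the bound is almost linear in the input, however many scenarios there are.

## 1. Introduction

A stochastic linear program with network recourse can be written on a scenario tree as

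$$
\begin{aligned}
\min\quad & \sum_v q_v^Tx_v+\sum_{i=1}^N c_i^Tf_i\\
\text{s.t.}\quad & E_if_i=d_i+T_iw_{v(i)},\qquad i=1,\dots,N,\\
&0\le x\le u^x,\qquad 0\le f\le u^f .
\end{aligned}\tag{1.1}
$$

Each node $v$ has a vector $x_v$ of *side variables*, and $w_v$ lists the side variables on the path from the root to $v$. Network $i$ is attached to the node $v(i)$, and every node has at least one network. Each column of $E_i$ has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. Probabilities are absorbed in the costs. Zero rows and slack columns are allowed in $E_i$, so (1.1) can contain general linear constraints on $w_v$.

Let $m$ be the total number of rows and columns of the $E_i$, and put $M=m+Nk^\kappa$. We assume the following.

**(A1)** The tree has a fixed number $H$ of levels. Each $x_v$ has at most $k$ components, and each $T_i$ has at most $k$ nonzero rows.

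**(A2)** The program is feasible, and its constraint data are integers. All data, and the reciprocal of the tolerance $\varepsilon\le1$, are bounded in absolute value by a fixed power of $M$.

An *$\varepsilon$-solution* satisfies the bounds, violates the equations by at most $\varepsilon$ in total, and costs at most $\varepsilon$ more than the optimum. We prove that, with $\kappa=2^{O(H)}$, an $\varepsilon$-solution can be found in $O(M^{1+\delta})$ operations for every fixed $\delta>0$. Arithmetic, comparisons, rounding, square roots, exponentials and logarithms count as single operations.

Birge and Qi [3] adapted Karmarkar's algorithm to the two-stage structure. They observed that network recourse saves work in their method but leaves its order unchanged. Wallace [15] exploited the networks inside a decomposition method. A single network problem can now be solved in almost-linear time [5][7], and a near-linear bound has been announced [16]. This raises the question whether the stochastic program can be solved about as fast as its networks can be solved once.

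The published bounds known to us multiply the network size by a further factor. The L-shaped method [14] and nested decomposition [2] solve the subproblems again at each trial point. With Vaidya's cutting plane method [13] at every level, they need about $k^H$ solutions of each network, up to logarithms. The decomposition method of Dong et al. [8] has an oracle bound proportional to the sum of the subproblem dimensions. The interior point method of Dong, Lee and Ye [9] is nearly linear in the number of variables, but polynomial in a treewidth that includes that of the networks. In our bound, no power of $k$ multiplies $m$. The bound is also almost linear in $N$, although the program may have $Nk$ side variables.

The method charges all work inside the networks to one potential function. The coupling equations are relaxed by penalties, so that a change in $x_v$ does not touch the original arcs. The penalties are widened in the directions in which $x_v$ has already moved, because earlier iterates can later repair errors in those directions. Weak artificial forces either reveal another such direction or produce cuts that combine into a dual solution.

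Several ingredients are borrowed. Descent along cycles comes from [6][7]. Liu [10] used the dual certificate of that descent, and added arcs to observe it. Penalized copies of the decisions recall progressive hedging [11], and exponential penalties on unrouted demand appear in Sherman [12]. Exploration by doubling a determinant is the device behind barycentric spanners [1]. Our contribution is to nest these so that repeated calls to a subproblem share one budget of cycle steps.

Section 2 describes the network subroutines. Section 3 gives the relaxed formulation, and Section 4 the nested descent. Section 5 restores feasibility and proves the complexity bound. Section 6 treats special cases.

## 2. Network Subroutines

We call a quantity *polynomial* if it is at most $M^{O(1)}$. Constants may depend on $H$, $\delta$ and the exponent in (A2), and $M$ is assumed large. Each network will have at least $M^{\delta/2}$ arcs, so polynomial quantities are also polynomial in the size of that network. Trees have *nodes* and networks have *vertices*. For a vertex potential $\pi$, write $(\nabla\pi)_e=\pi_{\rm head}-\pi_{\rm tail}$.

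We use three deterministic results. They apply to polynomial data, with inverse-polynomial lower bounds on lengths and capacities. The number $\gamma=M^{o(1)}$, $\gamma\geq1$, is a common bound on their overheads.

**(F1)** [5][7] A minimum cost flow problem with integer data can be solved, with optimal dual potentials, in $\gamma$ operations per arc.

**(F2)** [6, Definition 3.7 and Theorem 3.8] Let the arcs have gradients $g_e$ and lengths $l_e>0$, and let $0<q\le1$. A flow can be maintained implicitly under calls with one of two outcomes:

- a circulation $\Delta$ is added, with $\sum l_e|\Delta_e|=q/10$ and $g^T\Delta\le-q\sum l_e|\Delta_e|$;
- it is certified that $g^T\Delta\ge-\gamma q\sum l_e|\Delta_e|$ for every circulation $\Delta$.

An arc is reported when its flow has moved by more than $q/(10l_e)$ since it was last reported or updated. Initialization costs $\gamma$ per arc. A call, including its reports, costs amortized $O(\gamma/q)$. Reading the flow on one arc, or updating its gradient and length, costs amortized $\gamma$.

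The interface in [6] lists readings and updates only for reported arcs. Its implementation consists of a fully dynamic minimum ratio cycle structure and dynamic trees holding the flow, so these operations apply to any arc. We use it in that form.

**(F3)** [4, Theorem 1.10] In an undirected graph with changing capacities, the minimum cut between two queried vertices can be estimated from below within a factor $\gamma$. Each update or query costs amortized $\gamma$.

By linear programming duality, the certificate in (F2) means that some potential satisfies $|g-\nabla\pi|\le\gamma q\,l$. This potential is not returned. The next lemma recovers a suitable one at a few vertices.

**Lemma 2.1.** Consider a connected network with at most $k$ distinguished vertices, called terminals. Give each arc a function $\psi_e$ on an open interval, with $\psi_e''>0$, $|\psi_e'''|\le3(\psi_e'')^{3/2}$, and $\psi_e''\to\infty$ at finite endpoints. Suppose $|\psi_e'|$, $\psi_e''$ and $1/\psi_e''$ remain polynomial at the flows encountered.

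There is a procedure RELAX that changes the flow by *cycle steps*. Each is a circulation that lowers $\sum\psi_e$ by at least $\chi=1/(1100\gamma^4)$. The procedure ends by returning the terminal values of a potential $\pi$ such that

$$
|\psi_e'-(\nabla\pi)_e|\le\tfrac12\sqrt{\psi_e''}\qquad\text{for all }e. \tag{2.1}
$$

After initialization, the amortized cost is $\gamma^{O(1)}$ per cycle step or external change of an arc, plus $(k\gamma\ln M)^{O(1)}$ per call.

*Proof.* Keep a recorded flow on each arc. Let $g=\psi'$ and $l=\sqrt{\psi''}$ at the recorded flows. Use (F2) with $q=1/(8\gamma^2)$, and refresh an arc whenever it is reported or changed externally.

The function $(\psi_e'')^{-1/2}$ is $3/2$-Lipschitz. During a step, the flow stays within $q/(5l_e)$ of its record. Hence $\psi_e''\le2l_e^2$ and $|\psi_e'-g_e|\le0.4\,q\,l_e$ throughout the step. The decrease is therefore at least $0.06q^2\ge\chi$. Repeat until (F2) gives a certificate.

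Fix a terminal $o$, and normalize potentials by $\pi_o=0$. Let $Y$ be the set of terminal values of potentials with $|g-\nabla\pi|\le1.5\gamma q\,l$. This convex set is polynomially bounded. By the certificate, it contains a cube of radius $\gamma q\,l_{\min}/4$, where $l_{\min}$ is an inverse-polynomial lower bound on the lengths.

Maintain a second copy of (F2) with the same data and parameter $2\gamma q$. Its steps do not affect our flow. To test a vector $p$, give this copy an extra arc from $o$ to each other terminal $a$, with gradient $p_a$ and length $l_{\min}/10$.

Suppose it finds a circulation, with part $\Delta$ on the old arcs and part $\zeta$ on the extra arcs. For every $p'\in Y$,

$$
-p'^T\zeta-1.5\gamma q\sum l_e|\Delta_e|\ \le\ g^T\Delta\ \le\ -p^T\zeta-2\gamma q\sum l_e|\Delta_e| .
$$

The extra arcs contain no cycle, so $\Delta\ne0$ and $(p'-p)^T\zeta>0$. Thus $\zeta$ separates $p$ from $Y$. The ellipsoid method must then reach, within $O(k^2\ln M)$ tests, a vector $p$ for which the second copy gives a certificate.

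That certificate gives a potential with $|g-\nabla\pi|\le l/4$ and $|\pi_a-p_a|\le l_{\min}/40$. Reset its terminal values to $p$. Then $|g-\nabla\pi|\le0.3\,l$. Since $|\psi'-g|\le0.05\,l$ and $\sqrt{\psi''}\ge0.9\,l$, we obtain (2.1). ∎

## 3. A Relaxed Formulation

We first rewrite (1.1) without bounds:

$$
\min\ c^Tf\qquad\text{s.t.}\qquad E_if_i=d_i+T_iw_{v(i)},\quad f_i\ge0\quad\text{for all }i. \tag{3.1}
$$

Round the costs to a sufficiently fine inverse-polynomial grid, and apply the following steps.

1. Add a *ground* vertex to each network. Its equation is minus the sum of the others.
2. Replace each arc of capacity $u$ by a new vertex of supply $u$. Join it to the old head by an arc carrying the flow, and to the old tail by an arc carrying the slack. Raise the demand of the tail by $u$.
3. Attach one more network to each node. For each of its side variables $\xi\in[0,u]$, create vertices of demands $\xi$ and $u-\xi$, each fed by an arc from ground. The first arc carries the cost of $\xi$.
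4. The arcs now come in pairs of constant total flow. Add a common constant to their costs, so that $c\ge1$.
5. Join every vertex to ground in both directions by arcs of large polynomial cost $\Pi$. Add parallel copies until network $i$ has $m_i\ge M^{\delta/2}$ arcs.

The optimum of (3.1) has a polynomial bound independent of $\Pi$. An $\varepsilon/2$-optimal solution therefore puts only $M^{O(1)}/\Pi$ flow on the arcs of Step 5. Deleting that flow and truncating the variables to their bounds gives an $\varepsilon$-solution of (1.1), if $\Pi$ is large enough.

The networks are now strongly connected, and every $x$ has feasible flows. Feasible points satisfy

$$
\|x\|_\infty\le\|f\|_1\le c^Tf. \tag{3.2}
$$

The *terminals* of network $i$ are its ground vertex and the vertices with nonzero rows in $T_i$. After increasing $k$ by a constant factor, each network has at most $k$ terminals and each $w_v$ has at most $k$ components.

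The algorithm works in phases. A phase receives a cost vector $\bar c$, a feasible point $(x^{\rm in},f^{\rm in})$, and a number $G$, with

$$
\bar c\ge\varepsilon_1,\qquad f^{\rm in}\ge\mu,\qquad \bar c^Tf^{\rm in}\le G. \tag{3.3}
$$

Here $G$, $1/G$, $1/\varepsilon_1$ and $1/\mu$ are polynomial. The rest of this section and Section 4 concern one phase.

Let $L$ be a sufficiently large constant multiple of $\ln M$, and put

$$
K_0=1000\,kL\gamma,\qquad K_{s+1}=K_s^{40},\qquad \Theta=K_H .
$$

When discussing a node $v$ on level $s\in\{0,\dots,H-1\}$, we write $K=K_s$ and $\alpha_v=K^{-7}$. Its parent is $v^-$, and its children are denoted by $v'$. A network is *below* $v$ if it is attached to $v$ or to a descendant. Set

$$
n_v=\sum_{i\text{ below }v}(m_i+\Theta),\qquad \Lambda=1000Ln_{\rm root},\qquad \hat c=\frac{\Lambda}{G}\bar c .
$$

These quantities are polynomial when $\kappa\ge40^H$.

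In the relaxation, each node has its own copy $y_v$ of $w_{v^-}$, and $w_v=(y_v,x_v)$. At the root, $y_v$ is empty. Each network receives a *buffer arc* between every two terminals. Buffer arc $e$ has a width $\omega_e>0$ and a flow $z_e$ of either sign. If $F_i$ is the incidence matrix of the buffer arcs, a *state* satisfies

$$
E_if_i+F_iz_i=d_i+T_iw_{v(i)},\qquad f_i>0. \tag{3.4}
$$

Initially $w_v=w_v^{\rm in}$, $f=f^{\rm in}$ and $z=0$.

Node $v$ also has a positive definite matrix $S_v$ and the norm $\|u\|_v=(u^TS_v^{-1}u)^{1/2}$. Initially $S_v=\tau^2I$. We choose the inverse-polynomial number $\tau$ so that, whenever $\|u\|_2\le\tau$, we have $\|T_iu\|_1\le\mu$ and the demand $T_iu$ can be met by a nonnegative flow of $\hat c$-cost at most $1$.

Let $U=4\cdot6^HG/\varepsilon_1$ and $\phi(f)=\ln(U/f)+(\mu/f)^{1/1000}$. Define

$$
\begin{aligned}
\psi_e&=\hat c_ef_e+\phi(f_e) &&\text{on ordinary arcs},\\
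\psi_e&=\cosh t_e-1,\quad t_e=z_e/\omega_e &&\text{on buffer arcs},\\
P_v(y)&=\exp\!\big(\|y-w_{v^-}\|_{v^-}^2/\alpha_{v^-}^2\big)-1, &&\text{with }P_{\rm root}=0 .
\end{aligned}
$$

Both kinds of $\psi_e$ satisfy the derivative conditions of Lemma 2.1. The potential of the subtree at $v$ is

$$
\Phi_v=P_v(y_v)+\sum_{i:\,v(i)=v}\ \sum_{e\text{ in }i}\psi_e+\sum_{v'}\Phi_{v'} . \tag{3.5}
$$

To *widen* a network attached to $v$, use (F3) to estimate the undirected minimum cut between each pair of terminals under the capacities $f_i^{\rm in}+f_i$. Recorded flows suffice for this, after a constant increase in $\gamma$. Raise the corresponding width to $\alpha_v$ times the estimate, unless it is already larger. The initial widths are set in this way.

Whenever $\|w_v-w_v^{\rm in}\|_v>1$, we take a *snapshot* at $v$. This means that we widen the networks attached to $v$ and set

$$
S_v\leftarrow S_v+(w_v-w_v^{\rm in})(w_v-w_v^{\rm in})^T. \tag{3.6}
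$$

Afterwards $\|w_v-w_v^{\rm in}\|_v<1$. Widths only increase and norms only decrease, so a snapshot never increases a potential.

Call a state *regular* if $f\le U/2$, every term $\psi_e$ or $P_v$ is at most $6^H\Lambda$, and $\|w_v-w_v^{\rm in}\|_v\le2$ for every $v$. In a regular state, $\phi$ and all the terms are nonnegative. By the choice of $L$,

$$
|t_e|\le L,\qquad \|y_{v'}-w_v\|_v^2\le(L-1)\alpha_v^2,\qquad \|y_{v'}-w_v^{\rm in}\|_v\le3. \tag{3.7}
$$

The last bound continues to hold for past values of $y_{v'}$, because the norm decreases.

**Lemma 3.1.** Suppose all states so far are regular.

(a) Each node has had at most $kL$ snapshots.

(b) Let $\|u\|_v\le1$, and let $u_y$ be the part of $u$ corresponding to $y_v$. Then $\|u_y\|_{v^-}/\alpha_{v^-}\le K^8$ if $v$ is not the root. For every network $i$ attached to $v$, there is a buffer flow $a_i$ with $F_ia_i=T_iu$ and $|a_{ie}|\le K^8\omega_e$.

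*Proof.* (a) The flows, widths and buffer flows are polynomial. By (3.4) and Step 3 of the reformulation, so is $x_v$. By (3.7) and induction from the root, so is $y_v$. Each snapshot at least doubles $\det S_v$. After $r$ snapshots, therefore,

$$
2^r\le(1+rM^{O(1)})^k,
$$

which gives $r\le kL$.

(b) Let $w^r,f^r,z^r$ be the values at snapshot $r$. By (3.6),

$$
u=\tau\xi'+\sum_r\xi_r(w^r-w^{\rm in}),\qquad \|\xi'\|_2^2+\sum_r\xi_r^2\le1.
$$

Now (3.7) gives $\|u_y\|_{v^-}\le1+3kL$. Since $1/\alpha_{v^-}\le K$, the first claim follows.

For the second, (3.4) gives

$$
T_i(w^r-w^{\rm in})=E_i(f_i^r-f_i^{\rm in})+F_iz_i^r .
$$

Thus $f_i^r-f_i^{\rm in}$ is conserved away from the terminals. Decompose it, without cancellation, into cycles and paths between terminals. The paths between a given pair fit within the capacities $f_i^{\rm in}+f_i^r$. Their total amount is at most the minimum cut, and hence at most $\gamma\omega_e/\alpha_v$ for the corresponding buffer arc $e$.

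Consequently $T_i(w^r-w^{\rm in})$ has a buffer routing bounded by $(\gamma K^7+L)\omega_e$. The same bound holds for $\tau T_i\xi'$, since every minimum cut is at least $\mu$. Finally, $(kL+1)(\gamma K^7+L)\le K^8$. ∎

The flow $a_i$ can be found by a maximum flow computation on the $k$ terminals.

## 4. Nested Descent

A *cut* for $v$ is a family of potentials $\pi_i$, one for each network below $v$, such that $E_i^T\pi_i\le\hat c_i$ and

$$
B=\sum_{i\text{ below }v}\pi_i^T(d_i+T_iw_{v(i)})
$$

depends only on the side variables of the strict ancestors of $v$. In this definition all copies of a variable are identified, and we regard $B$ as an affine function of $y_v$. The algorithm stores only the terminal values of the potentials. These determine $\nabla B$, which is all that the descent uses.

RELAX supplies the pieces of a cut. Put $r=(\mu/f)^{1/1000}$. Then

$$
-\phi'(f)=\frac{1+r/1000}{f},\qquad \frac1f\le\sqrt{\phi''(f)}\le-\phi'(f).
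$$

On an ordinary arc, (2.1) therefore gives

$$
0\le(\hat c_e-(\nabla\pi)_e)f_e\le2+\phi(f_e)/500 .
$$

On a buffer arc it gives

$$
(\nabla\pi)_ez_e\ge t_e\sinh t_e-\tfrac12|t_e|\sqrt{\cosh t_e}\ge-1.
$$

Multiplying (3.4) by $\pi_i^T$, we obtain

$$
E_i^T\pi_i\le\hat c_i,\qquad
\pi_i^T(d_i+T_iw_{v(i)})\ge\hat c_i^Tf_i-2m_i-k^2-\frac1{500}\sum_e\phi(f_{ie}). \tag{4.1}
$$

Let $A_v$ be the sum of the last right-hand side over the networks below $v$, evaluated at the current state.

**Algorithm 4.1** (DESCEND$(v)$)

(1) Choose a *scale* $\Lambda_v$ between $\Phi_v+n_v$ and $2(\Phi_v+n_v)$. The recorded flows determine $\Phi_v+n_v$ accurately enough for this. Set $\lambda=K^{-4}\Lambda_v$ and $\theta=K^{-7}\Lambda_v$.

(2) Let $e_1,\dots,e_n$ be an orthonormal basis for the dual norm $\|\cdot\|_v^*$. Perform one *run* for each force $h=\lambda e_1,-\lambda e_1,\dots,\lambda e_n,-\lambda e_n,0$, in this order. A run repeats the following *iteration*.

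- (i) Apply RELAX to every network attached to $v$, and DESCEND to every child. Let $B(w)$ be the sum of the resulting affine functions. Put $D=\nabla B+\nabla P_v(y_v)-h$, where $\nabla P_v$ is zero in the coordinates of $x_v$.
- (ii) If $\|D\|_v^*\le\theta$, end the run.
- (iii) Choose $u$ with $\|u\|_v=1$ and $D^Tu=-\|D\|_v^*$. Take $a_i$ from Lemma 3.1. Make the *move* $w_v\leftarrow w_v+K^{-24}u$, $z_i\leftarrow z_i+K^{-24}a_i$.
- (iv) If $\|w_v-w_v^{\rm in}\|_v>1$, take a snapshot and begin (2) again.

(3) Index the completed runs by $j=\pm1,\dots,\pm n,0$. Let $B_j$ and $w^{(j)}$ be their final functions and points. Put $R_j=\nabla B_j+\nabla P_v(y^{(j)})$ and $\nu=2K^{-3}$. Solve

$$
R_0+\sum_{j=1}^n\big[(\nu+b_j)R_j+(\nu-b_j)R_{-j}\big]=0 \tag{4.2}
$$

for $b$. Return the average of the runs' potentials, with weights proportional to $1$ for run $0$ and to $\nu\pm b_j$ for run $\pm j$.

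A phase makes one call of DESCEND at the root.

**Theorem 4.2.** All states in the phase are regular. Every call DESCEND$(v)$ has at most $K^{32}$ iterations and satisfies the following.

(a) If $\sigma$ cycle steps have been made below $v$ since the call began, then, outside the calls to its children,

$$
\Phi_v+\chi\sigma\le\Phi_v^{\rm start}+\Lambda_v/K .
$$

(b) It returns a cut $B$. If $v$ is not the root, then at the final state

$$
\big|(\nabla B+\nabla P_v(y_v))^Tu\big|\le\frac{\Lambda_v}{K}\,\frac{\|u\|_{v^-}}{\alpha_{v^-}}\qquad\text{for all }u .
$$

(c) At the final state, $B(y_v)\ge A_v-\Lambda_v/K$.

*Proof.* We use induction on the height of $v$ and, within a call, on the operations performed. Suppose that the states so far are regular and that (a) has held so far. Then $\Phi_v\le2\Lambda_v$. The scales of the children in any one iteration satisfy

$$
\sum_{v'}\Lambda_{v'}\le2(\Phi_v+n_v)\le6\Lambda_v . \tag{4.3}
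$$

*A move gives descent.* A move affects the buffer terms at $v$, the penalties $P_{v'}$, and $P_v$. There are at most $n_v$ such terms. The corresponding hyperbolic cosines and exponentials therefore sum to at most $3\Lambda_v$.

Compare $D^Tu$ with the true derivative of $\Phi_v-h^Tw_v$ along the move. There are at most $k^2\Lambda_v/\Theta$ buffer arcs at $v$. By (2.1), Lemma 3.1 and the Cauchy–Schwarz inequality, their total error is at most

$$
\tfrac12K^8\sum_e\sqrt{\cosh t_e}\le\tfrac12K^8k\Lambda_v\sqrt{3/\Theta}\le\theta/4 .
$$

By (b) for the children and (4.3), the children contribute an error of at most $6\Lambda_vK^{-40}K^7\le\theta/4$. The true derivative is thus at most $-\theta/2$.

By Lemma 3.1, the normalized argument of each affected term moves at speed at most $K^8$. It moves a distance at most $K^{-16}$, so none of the hyperbolic cosines or exponentials can double. By (3.7), the second derivative along the move is at most $6LK^{16}\cdot6\Lambda_v$. Hence $\Phi_v-h^Tw_v$ falls by at least

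$$
\tfrac12K^{-31}\Lambda_v-18LK^{-32}\Lambda_v\ge\tfrac14K^{-31}\Lambda_v . \tag{4.4}
$$

*Proof of (a) and the iteration bound.* There are at most $(2k+1)(kL+1)\le K^2$ runs, counting interrupted ones. During a run, $h^Tw_v$ changes by at most $4\lambda$. RELAX lowers $\Phi_v$ by at least $\chi$ per cycle step. So do the child calls, apart from a total error of at most $6K^{-40}\Lambda_v$ per iteration. Snapshots do not increase $\Phi_v$.

If $p$ moves have been made within the first $K^{32}$ iterations, it follows that

$$
\Phi_v+\chi\sigma+\tfrac14pK^{-31}\Lambda_v\le\Phi_v^{\rm start}+(4K^{-2}+6K^{-8})\Lambda_v .
$$

This preserves (a) and gives $p\le8K^{31}$. Every iteration makes a move or ends a run. There are therefore at most $8K^{31}+K^2<K^{32}$ iterations.

*Regularity.* Initially $\phi(f^{\rm in}_e)\le L$, so $\Lambda_{\rm root}\le3\Lambda$. By (4.3), every call has $2\Lambda_v\le6^H\Lambda$. A cycle step cannot double an ordinary flow. After any operation we thus have $f\le U$, and all terms are nonnegative. Each changed term belongs to the potential $\Phi_v$ of the active call, so it is at most $6^H\Lambda$. The bound on $\hat c_ef_e$ then gives $f_e\le U/4$. Step (iv) preserves the bound on $\|w_v-w_v^{\rm in}\|_v$.

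*Proof of (b).* In the dual norm, $R_{\pm j}$ is within $\theta$ of $\pm\lambda e_j$, and $\|R_0\|_v^*\le\theta$. In the basis $e_1,\dots,e_n$, the matrix with columns $R_j-R_{-j}$ has smallest singular value at least $2\lambda-2\theta\sqrt k\ge\lambda$. The constant term of (4.2) has norm at most $\theta+2k\nu\theta\le2\theta$. Thus (4.2) has a solution with $|b_j|\le2\theta/\lambda=\nu$.

The weights are consequently nonnegative, and the runs other than $0$ have total weight at most $4kK^{-3}$. The $x_v$-coordinates of (4.2) show that the averaged function does not depend on $x_v$. It is therefore a cut.

The other coordinates show that $-\nabla B$ is the weighted average of the vectors $\nabla P_v(y^{(j)})$. Each of these has norm at most $6\sqrt L\Lambda_v$ in the norm dual to $\|\cdot\|_{v^-}/\alpha_{v^-}$. The final point is $w^{(0)}$, so the error in (b) is at most $48k\sqrt LK^{-3}\Lambda_v\le\Lambda_v/K$.

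*Proof of (c).* Consider the end of any completed run. Since $\nabla P_{v'}(y_{v'})^T(y_{v'}-w_v)\ge0$, statements (b) and (c) for a child give

$$
B_{v'}(w_v)\ge A_{v'}-(1+\sqrt L)K^{-40}\Lambda_{v'} .
$$

Adding these inequalities and (4.1) yields

$$
B_j(w^{(j)})\ge A_v^{(j)}-\Lambda_v/(2K), \tag{4.5}
$$

where $A_v^{(j)}$ is the value of $A_v$ at the end of run $j$. Note that $|A_v^{(j)}|\le3\Lambda_v$. By the convexity of $P_v$,

$$
\begin{aligned}
B_j(w^{(0)})&\ge B_j(w^{(j)})+R_j^T(w^{(0)}-w^{(j)})+P_v(y^{(j)})-P_v(y^{(0)})\\
&\ge-4\Lambda_v-8\lambda-2\Lambda_v\ge-7\Lambda_v .
\end{aligned}
$$

Use this bound for $j\ne0$, and (4.5) for $j=0$. The average is at least

$$
A_v^{(0)}-\Lambda_v/(2K)-40kK^{-3}\Lambda_v\ge A_v^{(0)}-\Lambda_v/K .\qquad ∎
$$

We record two consequences. A node on level $s$ is called at most $K_s$ times. Also, by (4.3) and $6K_s^{33}\le K_{s+1}$,

$$
\text{the scales of all calls on level }s\text{ sum to at most }K_s\Lambda . \tag{4.6}
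$$

## 5. Feasibility and Complexity

The final state has nonzero buffer flows and inconsistent copies. We remove both by mixing in small amounts of earlier states.

**Lemma 5.1.** Let $f$ be the flow at the end of a phase. One can compute an $\hat x$ for which there is a feasible point $(\hat x,\hat f)$ of (3.1) with

$$
\hat c^T\hat f\le\hat c^Tf+\Lambda/50 .
$$

The additional work is $N(kL)^{O(1)}$.

*Proof.* A *plan* for $v$ assigns consistent side variables to $v$, its ancestors and its descendants, together with feasible flows for the networks below $v$. Convex combinations of plans are plans. Costs are measured by $\hat c$. We compute only the side variables of a plan; its flows are needed only in the proof.

Put $\beta=\beta_v=K^{-3}$. We define the *repair* of a state of the subtree at $v$, by induction on the height of $v$ and on the number of earlier snapshots at $v$. It is a plan with point $\hat w=(\hat y,\hat x_v)$ such that

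$$
\|\hat w-w_v\|_v\le4\beta,\qquad \|\hat y-y_v\|_{v^-}\le\alpha_{v^-},\qquad \hat f_i\ge f_i/2\ \text{ when }v(i)=v. \tag{5.1}
$$

The middle condition is omitted at the root. We repair each snapshot state just before (3.6) is applied, and we repair the final state at the root.

Let $\mathcal S$ be the list of the following plans for $v$:

- the initial plan;
- the plans obtained from it by increasing one coordinate of $w_v$ by $\tau$, at an extra cost of at most $1$ per network;
- the repairs of the earlier snapshots at $v$.

The list has length $p\le3kL$. Let $(w^{\rm av},f^{\rm av})$ be its average, and set

$$
\hat w=(1-\beta)w_v+\beta w^{\rm av}.
$$

Inductively, every point used here is a convex combination of past values of $w_v$ and the shifted initial points. It therefore lies within $2$ of $w_v^{\rm in}$ in $\|\cdot\|_v$. By (3.7), its $y$-part lies within $3$ of $w_{v^-}^{\rm in}$ in $\|\cdot\|_{v^-}$. Since $6\beta\le\alpha_{v^-}$, the first two conditions in (5.1) follow.

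*Networks attached to $v$.* Each width is at most $\alpha_v$ times a minimum cut under capacities $f_i^{\rm in}+f_i^r$, where $f^r$ is the initial flow or that of an earlier snapshot. By (3.7) and the max-flow min-cut theorem, the flow on one buffer arc can be replaced by a signed flow on the ordinary arcs, bounded in absolute value by

$$
L\alpha_v(f_i^{\rm in}+f_i^r)\le2L\alpha_vp\,f_i^{\rm av}.
$$

Here we used the last condition in (5.1) for the snapshot. Summing over the buffer arcs gives $\Delta_i$ with

$$
E_i\Delta_i=F_iz_i,\qquad |\Delta_i|\le k^2L\alpha_vp\,f_i^{\rm av}\le\beta f_i^{\rm av}.
$$

The flow $\hat f_i=(1-\beta)(f_i+\Delta_i)+\beta f_i^{\rm av}$ is feasible at $\hat w$ and is at least $f_i/2$. Its cost is at most $\hat c_i^Tf_i+2\beta\hat c_i^Tf_i^{\rm av}$.

*Children of $v$.* Write $S_v=ZZ^T$, where $Z$ consists of $\tau I$ and the snapshot displacements. Let $\hat Z$ use the repaired displacements instead. By (5.1),

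$$
\|S_v^{-1/2}(\hat Z-Z)\|_2\le4\beta\sqrt{kL}\le\tfrac12 .
$$

The rows of $S_v^{-1/2}Z$ are orthonormal. Hence every $u$ can be written as $\hat Z\xi$ with $\|\xi\|_2\le2\|u\|_v$.

Repair a child $v'$, obtaining a plan whose ancestor variables are $\hat y_{v'}$. By (3.7) and (5.1), $\|w_v-\hat y_{v'}\|_v\le2\sqrt L\alpha_v$. Thus

$$
u=\frac{1-\beta}{\beta}(w_v-\hat y_{v'})=\hat Z\xi,\qquad \|\xi\|_1\le4\sqrt{pL}\,K^{-4}\le1/p .
$$

Start from equal weights on $\mathcal S$. Add $\xi$ to the weights of the noninitial plans, and subtract its sum from the weight of the initial plan. This gives a convex combination with point $w^{\rm av}+u$.

Restrict that combination to the subtree of $v'$, and mix it, with weight $\beta$, into the repaired plan of $v'$. The ancestor variables become

$$
(1-\beta)\hat y_{v'}+\beta(w^{\rm av}+u)=\hat w .
$$

All children now agree with $v$, and the repair is complete.

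*Cost.* Let $X_v\ge0$ be the largest cost increase in any repair at $v$. Let $\Sigma_v$ be the sum of the scales of all calls at $v$. Each plan in $\mathcal S$ costs at most $2\Sigma_v+X_v$. The construction therefore gives

$$
X_v\le\sum_{v'}X_{v'}+6kL\beta_v(2\Sigma_v+X_v),
$$

and hence $X_v\le2\sum_{v'}X_{v'}+24kL\beta_v\Sigma_v$. By (4.6),

$$
X_{\rm root}\le\sum_{s\ge0}2^s\cdot24kL\,K_s^{-2}\Lambda\le\Lambda/50 .
$$

Each node takes part in at most $HkL+1$ repairs. Apart from its recursive repairs, a repair needs $(kL)^{O(1)}$ operations per node of its subtree. This proves the work bound. ∎

At the root, the returned cut is a constant $B$. Theorem 4.2(c), with $\Phi_{\rm root}\le6\Lambda$, gives

$$
B\ge\hat c^Tf-2n_{\rm root}-6\Lambda/500-3\Lambda/K_0\ge\hat c^Tf-\Lambda/50 .
$$

Multiply its potentials by $G/\Lambda$. A phase thus supplies $\hat x$ and the terminal values of potentials $\pi_i$ such that

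$$
E_i^T\pi_i\le\bar c_i,\qquad
\sum_i\pi_i^T(d_i+T_iw_{v(i)})\equiv V,\qquad
\bar c^T\hat f\le V+G/25, \tag{5.2}
$$

where $V=\sum_i\pi_i^Td_i$.

We now chain the phases. Let $G_0$ be one plus the optimal cost of (3.1) at $x=0$. Put $J=\lceil\log_2(4G_0/\varepsilon)\rceil$ and $\varepsilon_1=\varepsilon/(1000JG_0)$. Construct a circulation $f^+\ge1$ by closing each arc into a cycle through ground. Put $\mu=\varepsilon/(100\,c^Tf^+)$. Let $\varepsilon_2\le\varepsilon_1$ be the reciprocal of a sufficiently large polynomial integer.

**Algorithm 5.2**

(1) Set $x^{\rm in}=0$. Let $f^{\rm in}$ be an optimal flow for it, plus $\mu f^+$. Set $\bar c=c$ and $G=G_0$.

(2) If $G\le\varepsilon/4$, return $(x^{\rm in},f^{\rm in})$. Otherwise perform a phase, obtaining (5.2).

(3) For each network, consider the constraints $E_i^T\tilde\pi_i\le\bar c_i$ and $\tilde\pi_i=\pi_i$ at the terminals. Keep the ground potential at zero, and round all other bounds outward to multiples of $\varepsilon_2$. Maximize $\tilde\pi_i^Td_i$ subject to these constraints. This is the dual of a flow problem, so (F1) applies. Set

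$$
\bar c_i\leftarrow\bar c_i-E_i^T\tilde\pi_i+2\varepsilon_1\mathbf 1 .
$$

(4) Round $\hat x$ to multiples of $\varepsilon_2$, obtaining $x^{\rm in}$. Let $f^{\rm in}$ be a $c$-optimal flow for it, plus $\mu f^+$. Halve $G$ and go to (2).

**Theorem 5.3** (Complexity). For each fixed $H$ there is a constant $\kappa=2^{O(H)}$ with the following property. Under (A1) and (A2), and for every fixed $\delta>0$, an $\varepsilon$-solution of (1.1) can be computed deterministically in

$$
O\big((m+Nk^\kappa)^{1+\delta}\big)
$$

operations.

*Proof.* We show that after $j$ phases, (3.3) holds and there is a number $\ell$ such that every feasible point of (3.1) satisfies

$$
c^Tf-\ell\ \le\ \bar c^Tf\ \le\ c^Tf-\ell+3j\varepsilon_1\|f\|_1 . \tag{5.3}
$$

Initially this holds with $\ell=0$.

The potentials $\pi_i$ are feasible in Step (3). Hence $\tilde V=\sum_i\tilde\pi_i^Td_i\ge V$. The new costs are at least $\varepsilon_1$. By (5.2), (3.2) and the choice of $\varepsilon_2$, every feasible point satisfies

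$$
\Big|\sum_i\tilde\pi_i^TT_iw_{v(i)}\Big|=\Big|\sum_i(\tilde\pi_i-\pi_i)^TT_iw_{v(i)}\Big|\le\varepsilon_1\|f\|_1 .
$$

Thus (5.3) holds for $j+1$ with $\ell'=\ell+\tilde V$.

When $\|f\|_1\le3G_0$, the last term of (5.3) is at most $\varepsilon/100$. Let $z^*$ be the optimum of (3.1). Applying (5.3) to an optimal solution gives $\ell'\le z^*+\varepsilon/100$.

By (5.2) and the old inequality (5.3), $c^T\hat f\le\ell'+G/25$. The ground arcs make the optimal flow cost Lipschitz in $x$, with a polynomial constant. Rounding $\hat x$ therefore adds at most $\varepsilon/100$, as does $\mu f^+$. The new flow satisfies

$$
c^Tf^{\rm in}\le\ell'+G/25+2\varepsilon/100\le3G_0 .
$$

Since $\varepsilon<4G$, its new $\bar c$-cost is at most $G/25+3\varepsilon/100\le G/2$. This completes the induction. At termination,

$$
c^Tf^{\rm in}\le\ell+G\le z^*+\varepsilon/2,
$$

and Section 3 converts this point into an $\varepsilon$-solution.

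It remains to count operations. Let $\bar m=\sum m_i=O(m+Nk+NM^{\delta/2})$. By Theorem 4.2(a) at the root, a phase has $O(\Lambda/\chi)$ cycle steps in all. Each node performs at most $K_s^{33}\le\Theta$ iterations during the phase. The work in one phase is as follows.

| work | number of operations |
|---|---|
| initialize (F2) and (F3) | $(\bar m+Nk^2)\gamma^{O(1)}$ |
| cycle steps and their updates | $(\bar m+N\Theta)L\gamma^{O(1)}$ |
| terminal potentials, moves, snapshots and cuts | $N\Theta(kL\gamma)^{O(1)}$ |
| repairs | $N(kL)^{O(1)}$ |
| Steps (3) and (4) | $(\bar m+Nk^2)\gamma^{O(1)}$ |

There are $O(\ln M)$ phases, and $\Theta=O(k)^{40^H}M^{o(1)}$. Taking $\kappa=40^H+O(1)$, the total is $M^{1+\delta/2+o(1)}$. ∎

## 6. Special Cases

Assumption (A2), including the bounds on the variables, remains in force.

**(1) Two-stage network recourse.** In the model of Birge and Qi [3], scenario $s$ has the equations

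$$
Wy^s=h^s-T^sx,\qquad W=\begin{pmatrix}E&0\\ I&I\end{pmatrix},
$$

where $E$ is an incidence matrix. There are $n_0$ first-stage variables, at most $n_0$ first-stage equations, and $N$ scenarios with $n_1$ variables each. Suppose that each $T^s$ has at most $t$ nonzero rows.

Add each capacity row to the row of the tail of its arc, and then negate the capacity rows. This puts $W$ in the form required in (1.1) and at most doubles $t$. All the networks can be attached to a single node, so $H=1$. Theorem 5.3 gives

$$
O\Big(\big(N\,(n_1+(n_0+t)^{O(1)})\big)^{1+\delta}\Big)
$$

operations. When $n_1$ exceeds a fixed power of $n_0+t$, optimizing the expected recourse thus costs almost the same as evaluating it once. The networks may also differ between scenarios.

**(2) Side constraints in every scenario.** Suppose, in addition, that each recourse matrix has up to $t$ arbitrary extra nonzero entries, possibly in new rows or columns. These may express gains, blending ratios or shared capacities. Give each scenario its own tree node, and treat the affected columns as its side variables. Then $H=2$ and $k=O(n_0+t)$. The preceding bound holds with a larger constant in the exponent of $n_0+t$, although the whole program can have $Nt$ side constraints.

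**(3) Several stages.** Suppose each node of a scenario tree has a network that passes at most $k$ inventories or capacities to later stages, and depends on earlier stages through at most $k$ rows. Treat the transmitted quantities as side variables. Theorem 5.3 applies for every fixed number of stages, with arbitrary branching.

The exponent $\kappa$ is very large, and the method is not proposed for computation. The theorem gives no improvement when most rows of each $T_i$ are nonzero, as is usual in simple recourse. It also does not give exact solutions. We leave open whether the additive term can be made polynomial in both $k$ and the number of stages.
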